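# A Logarithmic Price of the Hard Constraint for Sublinear G-AIMD Dynamics with Arbitrary Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a time-average capacity constraint, the optimal thresholds for $N$ Generalized Additive Increase Multiplicative Decrease (G-AIMD) users do not depend on how fast the users increase their rates. We ask how much these speeds matter when the capacity must be respected at every instant. The criterion is time-average $\alpha$-fairness with $\alpha>0$, $\alpha\ne1$. The decrease factors are bounded away from $0$ and $1$, and the growth exponents are nonnegative and bounded away from $1$ from below. We prove that, for arbitrary speeds, the hard constraint costs the equivalent of $O(\log N)$ fair shares of capacity. This order is sharp. For users that differ only in speed, the price tends to an explicit multiple of $\log N$, up to a bounded term, as the ratios of successive speeds tend to infinity. In the same limit the Whittle-type index policy loses a positive fraction of the capacity, even for classical AIMD.

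## I. Introduction

Flows that share an Internet link raise their sending rates at different speeds, because their round-trip times and protocols differ. Each rate follows a sawtooth, and a controller has to fit all the sawteeth under one capacity.

Avrachenkov, Piunovskiy and Zhang [1], building on [2], formulated this task as an impulsive control problem. They showed that thresholds are optimal when the capacity constraint is relaxed to a time average. For the hard constraint they proposed an index policy in the spirit of Whittle [3]. They proved its asymptotic optimality for identical users, from all initial states for AIMD and from states near equilibrium for G-AIMD.

A curious feature of their solution is that the speeds appear in neither the thresholds, the optimal value nor the index. Yet a slow user cannot fill the gaps left by a fast one. We therefore ask: *how much can the hard constraint cost when the speeds are arbitrary?* We have not found this question in the literature.

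The closest results are the following. For identical AIMD users, Altman et al. [4] showed that the unused capacity is a bounded number of fair shares, whichever user is cut at congestion. For restless bandits and weakly coupled Markov decision processes, the study of the relaxation gap goes back to Weber and Weiss [5], and a total gap of order one is attainable under suitable assumptions [6]. For fully heterogeneous finite-state arms, Zhang, Hong and Wang [7] obtain a total gap $O(\sqrt N)$ under a mixing assumption. A G-AIMD user under a threshold policy is periodic and never mixes. Fitting sawteeth under a capacity is also the subject of inventory staggering [8]–[10], where the guarantees are multiplicative approximation factors.

Our contributions are as follows. Section II states the assumptions, which exclude $\alpha=1$ and multiplicative increase, and defines the price of the hard constraint. In Section III we prove that the price is $O(\log N)$ fair shares, uniformly in the speeds, even when no two users are alike. For $\alpha<1$ the policy never looks at individual rates: whenever the link is full, it cuts the next user on a list drawn up in advance. For $\alpha>1$ we add a floor to the rates.

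In Section IV we let the speeds of otherwise identical users separate, and solve the limiting problem exactly. For AIMD with halving, the price is $\frac{\alpha}{54}\log N+O(1)$, whereas for $\alpha=2$ the index policy loses asymptotically $N/16$ shares. So the asymptotic optimality of the index policy, left open in [1] for non-identical users, fails when the speeds are unrestricted. Section V lists open questions.

Three ideas are borrowed. Serving users in the order of nominal time stamps comes from packet scheduling [11]. Limit occupation measures are standard in singularly perturbed control [12]. The harmonic sum in Section IV is analogous to the one behind logarithmic regret in online knapsack problems [13].

## II. Model and problem formulation

There are $N\ge2$ users. The rate of user $k$ grows, and is cut by the controller, according to
$$\dot x_k=a_kx_k^{\gamma_k},\qquad x_k(t+0)=b_kx_k(t).$$
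We call $a_k$ the *speed*. A policy is a deterministic sequence of cuts with no finite accumulation point. Several cuts may follow one another at the same instant. A policy is *feasible* if $\sum_kx_k(t)\le c$ for all $t$. The initial rates are positive, with sum at most $c$. With $U(x)=x^{1-\alpha}/(1-\alpha)$, the criterion is
$$J(u)=\liminf_{t\to\infty}\frac1t\int_0^t\sum_kU(x_k(\tau))\,d\tau .$$
In [1] the lower limit is taken user by user. Remark 2 covers that convention.

**Assumption 1.** We have $\alpha>0$, $\alpha\ne1$, and for some $\delta>0$ and all $k$,
$$\delta\le b_k\le1-\delta,\qquad 0\le\gamma_k\le1-\delta .$$
The speeds $a_k>0$ are arbitrary.

This assumption holds throughout. The letter $C$ denotes positive constants that depend only on $\alpha$ and $\delta$.

Put $p_k=1/(1-\gamma_k)$ and $\beta_k=b_k^{1-\gamma_k}$. Let $W_k$ be uniform on $[\beta_k,1]$, and let $Z_k=W_k^{p_k}$. Under a threshold $\bar x_k$, the rate at a typical time is distributed as $\bar x_kZ_k$. The relaxed solution of [1, Theorem 1] can be written as
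$$\bar x_k=\Big(\frac{EZ_k^{1-\alpha}}{\lambda\, EZ_k}\Big)^{1/\alpha},\qquad J^*(c)=\sum_kEU(\bar x_kZ_k)=\frac{\lambda c}{1-\alpha},\tag{1}$$
where $\lambda$ is such that the mean rates $c_k=\bar x_kEZ_k$ sum to $c$. We take (1) as the definition of $J^*$ also when $\alpha+\gamma_k=2$, a case left aside in [1]. Note that $J^*(c)$ is a positive multiple of $U(c)$, with derivative $\lambda$.

**Definition 1.** The *loss* $\ell(u)\le N$ of a feasible policy is defined by
$$J(u)=J^*\big(c-\ell(u)\,c/N\big).$$
The *price of the hard constraint* is $\Pi=\inf_u\ell(u)$.

Thus losses are counted in fair shares $c/N$. A change of the unit of rate alters the speeds but not the loss, so we assume $\lambda=1$. Then $\bar x_k$, $c_k$ and $c/N$ lie in $[1/C,C]$, and concavity of $J^*$ gives
$$\ell(u)\le \frac Nc\,\big(J^*(c)-J(u)\big).\tag{2}$$

Write $x_k=\bar x_ky_k^{p_k}$. A cut multiplies $y_k$ by $\beta_k$. Between cuts, $y_k$ grows at the constant rate
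$$v_k=(1-\beta_k)\nu_k,\qquad \nu_k=\frac{a_k(1-\gamma_k)\bar x_k^{\gamma_k-1}}{1-\beta_k}.$$
Here $\nu_k$ is the frequency of cuts in the relaxed solution. The value of $y_k$ just before a cut is called the *peak* of that cut.

**Lemma 1.** Suppose that $y_k$ stays in $[0,L]$ and that $g$ is continuous on $[0,L]$. Summing over the peaks $\theta$ up to time $t$, we have
$$\Big|\int_0^tg(y_k)\,d\tau-\frac1{\nu_k}\sum\theta\,Eg(\theta W_k)\Big|\le\frac{2L\sup|g|}{v_k}.$$
Suppose that $g$ also depends, in a Lipschitz way, on a parameter following a piecewise smooth path of total variation $V$. Then the same holds, with the parameter evaluated at each cut, up to an additional error $L\operatorname{Lip}(g)V/v_k$.

*Proof.* Follow $\int_0^{y_k}g$ along the trajectory. It changes at rate $v_kg(y_k)$, and at a cut it drops by $(1-\beta_k)\theta\,Eg(\theta W_k)$. The motion of the parameter changes it by at most $L\operatorname{Lip}(g)V$ in total. $\square$

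## III. Control for arbitrary speeds

### A. Calendar policies

We keep the order of the cuts in the relaxed solution and let the hard constraint determine their times. Put $\varepsilon_k=0$ if $\alpha<1$ and $\varepsilon_k=\beta_k/4$ if $\alpha>1$. For real $y$, put
$$f_k(y)=\bar x_k\max(y,\varepsilon_k)^{p_k}.$$
Since $\bar x_kb_k\le c_k$, we have $\sum_kf_k(0)\le c/4$.

**Definition 2.** Fix a vector of phases $\varphi\in[0,1)^N$.

(a) The *dates* of user $k$ are the $s>0$ with $\varphi_k+\nu_ks\in\mathbb Z$. List the dates of all users as $s_1\le s_2\le\cdots$, breaking ties by user number.

(b) The *model system* $\tilde y$ has the dynamics and initial state of $y$. Its $i$-th cut is applied to the owner of $s_i$, at the first time $T_i\ge T_{i-1}$ at which $\sum_kf_k(\tilde y_k)\ge c$. Here $T_0=0$. A cut of $\tilde y_k$ is *high* if it leaves $\tilde y_k\ge\varepsilon_k$, and *low* otherwise.

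(c) Under the *calendar policy* $u_\varphi$, user $k$ copies the high cuts of $\tilde y_k$. It receives an extra cut whenever $\tilde y_k<\varepsilon_k\le y_k$.

For $\alpha<1$ we simply have $y=\tilde y$. In general, rule (c) preserves the inequality $y_k\le h_k:=\max(\tilde y_k,\varepsilon_k)$, so the hard constraint holds. Define the *pace*
$$\sigma=\liminf_{i\to\infty}T_i/s_i .$$
Our first lemma compares the pace with that of any other way of running through the calendar.

**Lemma 2.** Let $\rho(s)\ge0$ be bounded and measurable. Let $Y_k(s)$ start from $0$, grow at rate $v_k\rho(s)$, and be multiplied by $\beta_k$ at the dates of user $k$. If $\sum_kf_k(Y_k(s))\le c$ for all $s$, then
$$\sigma\ge\liminf_{s\to\infty}\frac1s\int_0^s\rho .$$
In particular $\sigma\ge\delta$, so the cuts do not accumulate and $u_\varphi$ is feasible.

*Proof.* Put $T_i'=\int_0^{s_i}\rho$. Just before the $i$-th cut, write
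$$\tilde y_k=v_k(T_i-o_k),\qquad Y_k=v_k(T_i'-o_k').$$
The cut replaces its owner's offsets by $\beta_ko_k+(1-\beta_k)T_i$ and $\beta_ko_k'+(1-\beta_k)T_i'$.

Choose $t_0$ so that initially $o_k\ge o_k'-t_0$ for all $k$, and suppose that this holds before the $i$-th cut. The convex function $t\mapsto\sum_kf_k(v_k(t-o_k))$ is at most $c$ at $T_i'-t_0$, and at most $c/4$ near $-\infty$. Hence it is below $c$ for $t<T_i'-t_0$, which gives $T_i\ge T_i'-t_0$. The inequality between the offsets is therefore preserved, and the first assertion follows by induction.

For the second, take $\rho\equiv\delta$. Then $Y_k\le\delta\le\beta_k$, so $f_k(Y_k)\le c_k$. $\square$

The next lemma shows that the pace alone controls fairness.

**Lemma 3.** For every $\varphi$ we have $\ell(u_\varphi)\le CN(1-\sigma)$.

*Proof.* Let $T_i\le t<T_{i+1}$ and $s=s_i$. Write $\langle g\rangle_k=\nu_k^{-1}\sum g(\theta)$, the sum being over the peaks of $\tilde y_k$ up to time $t$. In this proof $O(1)$ means bounded as $t\to\infty$. Counting dates and applying Lemma 1, we obtain
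$$\langle1\rangle_k=s+O(1),\qquad\langle\theta\rangle_k=t+O(1),\qquad\sum_kc_k\langle\theta^{p_k+1}\rangle_k\le ct+O(1).$$
For $p\ge1$, Bernoulli's inequality gives $\theta^{p+1}\ge\theta+p(\theta-1)+p(\theta-1)^2$. Consequently $t\le s+O(1)$, so that $\sigma\le1$, and
$$\sum_k\langle(\theta-1)^2\rangle_k\le CN(s-t)+O(1).\tag{3}$$

We claim that, for all $\theta>0$,
$$\theta\,EU(f_k(\theta W_k))\ge\frac{c_k\theta}{1-\alpha}+c_kp_k(\theta-1)-C(\theta-1)^2.\tag{4}$$
If $\alpha<1$, the left side is the convex function $c_k\theta^{1+p_k(1-\alpha)}/(1-\alpha)$, and (4) follows from its tangent at $1$. If $\alpha>1$, the same formula holds for $\theta\ge1/4$, and Taylor's theorem gives (4) on $[1/4,2]$. Outside this interval it suffices that the left side is at least $-C\theta$.

Lemma 1, (3) and (4) now yield
$$\int_0^t\sum_kU(\bar x_kh_k^{p_k})\,d\tau\ge J^*(c)\,t-CN(s-t)+O(1).\tag{5}$$

For $\alpha>1$ we must replace $h_k$ by $y_k$. The ratio $y_k/h_k$ decreases only at extra cuts, which leave it at least $\beta_k$. While it is below $\beta_k$, it increases at a rate bounded away from zero. So eventually $y_k\ge\beta_k\varepsilon_k$, and in that range $y\mapsto U(\bar x_ky^{p_k})$ is $C$-Lipschitz.

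The deficit $h_k-y_k$ never exceeds $\varepsilon_k<1$. A high cut multiplies it by $\beta_k$, and it then stays constant until the next cut of $\tilde y_k$. Between two cuts of $\tilde y_k$ it is therefore at most $d=\beta_k^n$, where $n$ counts the high cuts since the last low cut, or since the start.

Low cuts have peaks below $1/4$, so the numbers $d$ sum to at most $C\sum(\theta-1)^2+O(1)$. An interval between cuts that ends with peak $\theta$ lasts at most $\theta/v_k$, and $d\theta\le2d+(\theta-1)^2$. Hence
$$\int_0^t(h_k-y_k)\,d\tau\le C\langle(\theta-1)^2\rangle_k+O(1).$$
By (3), inequality (5) holds with $y_k$ in place of $h_k$.

In both cases $J^*(c)-J(u_\varphi)\le CN(1/\sigma-1)$. We conclude by (2) and $\delta\le\sigma\le1$. $\square$

### B. Construction of a clock

It remains to find a clock speed $\rho$ for Lemma 2 with mean $1-O(\log N/N)$. We choose it so that the oscillations of the total rate cancel to first order.

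Number the users so that $\nu_1\ge\dots\ge\nu_N$, and let $\nu=(\nu_k)$. From now on $\varphi$ is uniform on the torus $[0,1)^N$. For a bounded Borel function $\rho$ on the torus, put
$$(A_k\rho)(\varphi)=\int_0^\infty G_k(\varphi_k,\tau)\,\rho(\varphi-\tau\nu/\nu_k)\,d\tau,\qquad G_k(\phi,\tau)=(1-\beta_k)\beta_k^{\lceil\tau-\phi\rceil}.$$
This is the value $Y_k$ would have at $s=0$ if the clock had run at speed $\rho(\varphi+s\nu)$ since $s=-\infty$. In particular $A_k1=y_k^0(\varphi_k)$, where $y^0_k(\phi)=\beta_k+(1-\beta_k)\phi$.

The centered rate and its sensitivity to $y_k$ are
$$F_k=\bar x_k(y_k^0)^{p_k}-c_k,\qquad w_k=p_k\bar x_k(y_k^0)^{p_k-1}.$$
We have $\int_0^1F_k=0$ and $1/C\le w_k\le C$. Define the frequency responses
$$H_k(\phi,z)=\int_0^\infty G_k(\phi,\tau)e^{-2\pi iz\tau}d\tau,\qquad R_k(z)=\int_0^1w_k(\phi)H_k(\phi,z)\,d\phi .$$
Since $G_k$ is monotone and exponentially decaying in $\tau$, both are bounded in modulus by $C/(1+|z|)$.

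Let $K\ge1$ be a parameter, to be fixed at the end of the proof of Proposition 1. Until then no constant depends on it. For $\omega\ge0$ put
$$M(\omega)=\sum_kR_k(\omega/\nu_k),\qquad D(\omega)=\sum_k\frac{\nu_k}{\nu_k+\omega},\qquad\mu=\frac1{K+M},\qquad B=\frac1{K+D}.$$
Extend $M$ and $\mu$ to negative arguments by complex conjugation. One may think of $D(\omega)$ as the number of users able to follow an oscillation of frequency $\omega$.

**Lemma 4.** (a) The function $B$ is increasing and concave. For every nonincreasing $g\ge0$,
$$\sum_{j=1}^N\sum_{n\ge1}\frac{g(D(n\nu_j))}{n^2}\le6\int_0^Ng(x)\,dx.\tag{6}$$

(b) For $\omega\ge0$ we have $|\mu|\le CB$, $|\mu'|\le CB'$ and $|\operatorname{Im}\mu|\le C\omega B'$.

*Proof.* (a) The function $D$ decreases from $N$ to $0$. The Cauchy–Schwarz inequality gives $2(D')^2\le DD''$, so $B''\le0$. Next,
$$\int_0^Ng=\sum_j\int_0^\infty g(D(\omega))\frac{\nu_j\,d\omega}{(\nu_j+\omega)^2}.$$
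The interval $[n\nu_j,(n+1)\nu_j]$ contributes at least $g(D(n\nu_j))/((n+1)(n+2))$ to the $j$-th integral. This proves (6).

(b) Put $\Gamma_k(\tau)=(1-\beta_k)^2\beta_k^{\lfloor\tau\rfloor}w_k(\tau-\lfloor\tau\rfloor)$. Then
$$\int_0^1w_k(\phi)G_k(\phi,\tau)\,d\phi=\int_\tau^\infty\Gamma_k .$$
The function $\tau\int_\tau^\infty\Gamma_k$ vanishes at $0$, decays exponentially, and has a derivative of total variation at most $C$. Two integrations by parts give $|R_k'(z)|\le C/(1+z)^2$ for $z\ge0$. Since $R_k(0)$ is real, we also get $|\operatorname{Im}R_k(z)|\le Cz/(1+z)^2$. Summing over $k$,
$$|M'|\le C|D'|,\qquad|\operatorname{Im}M|\le C\omega|D'|.\tag{7}$$

For $z>0$ we have
$$-\operatorname{Im}R_k(z)=\int_0^\infty\Gamma_k(\tau)\frac{1-\cos2\pi z\tau}{2\pi z}\,d\tau\ge0 .$$
There is $z_0\ge1/C$ such that $\operatorname{Re}R_k\ge1/C$ on $[0,z_0]$. For $z\ge z_0$, the part of the last integral over $[0,1]$ is at least $1/(Cz)$. Hence, for a small constant $\kappa_0>0$,
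$$\kappa_0\operatorname{Re}R_k(z)-\operatorname{Im}R_k(z)\ge\frac1{C(1+z)}\qquad(z\ge0).$$
Summing over $k$ gives $|K+M|\ge(K+D)/C$, which is the first bound. The other two follow from it, from (7), and from $B'=|D'|B^2$. $\square$

Define real, mean-zero, $1$-periodic functions $\zeta_j$ by their Fourier coefficients
$$\hat\zeta_j(n)=-\mu(n\nu_j)\hat F_j(n).\tag{8}$$
The correction to the clock speed will be $\zeta(\varphi)=\sum_j\zeta_j(\varphi_j)$. Its effect on user $k$ is $\eta_k:=A_k\zeta=\sum_j\eta_{kj}(\varphi_k,\varphi_j)$, where
$$\eta_{kj}(\phi,\psi)=\sum_{n\ne0}\hat\zeta_j(n)H_k(\phi,n\nu_j/\nu_k)e^{2\pi in\psi}.\tag{9}$$

**Lemma 5.** For every $j$, after changing $\zeta_j$ on a null set, we have $|\zeta_j|\le C/K$ and $\sum_k\sup|\eta_{kj}|^2\le C/K$. Moreover, $\sum_k\sup|\eta_{kk}|\le C\log N$.

*Proof.* We first show that, for $\omega>0$,
$$\Big|\sum_{0<|n|\le\omega/\nu_j}\hat\zeta_j(n)e^{2\pi in\psi}\Big|\le CB(\omega).\tag{10}$$
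Integration by parts gives $|\hat F_j(n)-id_j/n|\le C/n^2$, with $d_j$ real and $|d_j|\le C$. The remainders contribute at most $CB(\omega)$. The main terms contribute
$$2d_j\sum_{1\le n\le\omega/\nu_j}\frac{\operatorname{Re}\mu(n\nu_j)\sin2\pi n\psi+\operatorname{Im}\mu(n\nu_j)\cos2\pi n\psi}{n}.$$
The partial sums of $\sum\sin(2\pi n\psi)/n$ are uniformly bounded. By Lemma 4, the supremum and the variation of $\mu$ on $[0,\omega]$ are at most $CB(\omega)$. Abel summation therefore bounds the sine part. The cosine part is at most $C\sum_n\nu_jB'(n\nu_j)\le CB(\omega)$, by concavity. This proves (10). Since $B\le1/K$, the bound on $\zeta_j$ follows.

Put $z_n=|n|\nu_j/\nu_k$. For the terms of (9) with $z_n\le1$, use $|H_k(\phi,z)-H_k(\phi,0)|\le C|z|$ and (10). Their sum is at most $CB(\nu_k)$ in modulus.

For $z_n>1$, concavity gives
$$B(z_n\nu_k)\le\min\{1/K,\,z_nB(\nu_k)\}\le K^{-1/3}(z_nB(\nu_k))^{2/3}.$$
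Also $|H_k|\le C/z_n$ and $\sum_{z_n>1}|n|^{-1}z_n^{-1/3}\le C$. As $D(\nu_k)\ge k/2$, the two ranges together give
$$\sup|\eta_{kj}|\le CK^{-1/3}(K+k)^{-2/3}.$$
The squares of these bounds sum to at most $C/K$.

Finally, $\sup|\eta_{kk}|\le C\sum_{n\ge1}n^{-2}B(n\nu_k)$. Apply (6) with $g(x)=1/(K+x)$. $\square$

We shall use two published inequalities. In both, $q\ge1$, $\|\cdot\|_q$ is the $L^q$ norm of the Euclidean length, and the constant is absolute.

- *Decoupling* [14, Theorem 3.1.1]. Let $\varphi$ have independent coordinates, and let $\varphi'$ be an independent copy. For bounded measurable vector-valued kernels $g_{kj}$,
$$\Big\|\sum_{k\ne j}g_{kj}(\varphi_k,\varphi_j)\Big\|_q\le C\Big\|\sum_{k\ne j}g_{kj}(\varphi_k,\varphi_j')\Big\|_q.$$
- *Talagrand's inequality in moment form* [15, Proposition 3.1]. For independent centered random vectors with $|V_j|\le L$,
$$\Big\|\sum_jV_j\Big\|_q\le C\Big[\Big(\sum_jE|V_j|^2\Big)^{1/2}+\sqrt q\,\sup_{|z|=1}\Big(\sum_jE(z\cdot V_j)^2\Big)^{1/2}+qL\Big].$$

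**Proposition 1.** For $N\ge8$ there is a Borel function $\rho_1$ on the torus, with values in $[1/2,3/2]$ and $E\rho_1\ge1-C/N$, such that $S=\sum_k\bar x_k(A_k\rho_1)^{p_k}$ satisfies
$$P(S>c+C\log N)\le C/N .$$

*Proof.* Let $q=\log N$ and $K\ge q$. Put
$$\xi_{kj}(\phi,\psi)=w_k(\phi)\eta_{kj}(\phi,\psi)-\int_0^1w_k(\phi')\eta_{kj}(\phi',\psi)\,d\phi',\qquad\xi=\sum_{k,j}\xi_{kj}(\varphi_k,\varphi_j).$$
By (8) and (9), the subtracted integrals sum over $k$ to $-F_j(\psi)-K\zeta_j(\psi)$. Hence, almost surely,
$$\sum_k\big(F_k(\varphi_k)+w_k(\varphi_k)\eta_k\big)=\xi-K\zeta.\tag{11}$$
We claim that $\xi$ and the vector $\eta=(\eta_k)$ satisfy
$$\|\eta\|_q\le C\sqrt{\log N},\qquad\|\xi\|_q\le C\log N.\tag{12}$$
The terms with $j=k$ obey these bounds by Lemma 5. By decoupling, it suffices to treat
$$\eta_k'=\sum_{j\ne k}\eta_{kj}(\varphi_k,\varphi_j'),\qquad\xi'=\sum_{k\ne j}\xi_{kj}(\varphi_k,\varphi_j').$$

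Condition on $\varphi$. Then $\eta'=\sum_jV_j$, where the $V_j$ are independent centered vectors, and $|V_j|\le C/\sqrt K$ by Lemma 5. Put $\pi_k(\omega)=\nu_k/(\nu_k+\omega)$. These weights lie in $[0,1]$ and sum to $D(\omega)$. Parseval's identity and (6) give
$$\sum_jE|V_j|^2\le C\sum_j\sum_{n\ge1}\frac{B(n\nu_j)^2}{n^2}\sum_k\pi_k(n\nu_j)^2\le C\sum_j\sum_{n\ge1}\frac{B(n\nu_j)}{n^2}\le C\log N .$$

For a unit vector $z$, let $z^*$ be the step function on $[0,N]$ that takes the values $|z_k|$ in decreasing order. Then $\sum_k|z_k|\pi_k(\omega)\le\int_0^{D(\omega)}z^*$. The function $g(x)=(x^{-1}\int_0^xz^*)^2$ is nonincreasing, and its integral is at most $4$ by Hardy's inequality. So (6) gives
$$\sum_jE(z\cdot V_j)^2\le C\sum_j\sum_{n\ge1}\frac{g(D(n\nu_j))}{n^2}\le C .$$
Talagrand's inequality yields $\|\eta'\|_q\le C\sqrt{\log N}$.

Now condition on $\varphi'$. Then $\xi'$ is the sum of the independent variables $w_k(\varphi_k)\eta_k'$ minus their means. Symmetrization and Khintchine's inequality give $\|\xi'\|_q\le C\sqrt q\,\|\eta'\|_q$. This proves (12). By Markov's inequality, $|\eta|^2+|\xi|\le C\log N$ outside an event of probability $2/N$.

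The variable $\zeta$ is a sum of independent centered terms bounded by $C/K$. Its variance is at most $C/K$, by (6) with $g(x)=(K+x)^{-2}$. Bernstein's inequality gives $P(|\zeta|>1/2)\le2e^{-K/C}$. We now fix $K$ as a constant multiple of $\log N$ that makes this probability at most $N^{-4}$.

Let $\zeta^\circ$ be $\zeta$ truncated to $[-1/2,1/2]$, and put $\rho_1=1+\zeta^\circ$. Since $|\zeta|\le CN$, we have $E|\zeta-\zeta^\circ|\le CN^{-3}$. This gives the bound on $E\rho_1$. By translation invariance it also gives $E|A_k\zeta^\circ-\eta_k|\le CN^{-3}$. Therefore $\sum_k|A_k\zeta^\circ-\eta_k|\le1$ outside an event of probability $CN^{-2}$.

All values of $A_k\rho_1$ lie in $[\delta/2,3/2]$. Outside the three exceptional events, Taylor's theorem and (11) give
$$S\le c+\xi-K\zeta+C|\eta|^2+C\le c+C\log N .\qquad\square$$

### C. The upper bound

**Theorem 1.** Under Assumption 1, for all speeds, capacities and initial states, the calendar policy with independent uniform phases satisfies
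$$E\,\ell(u_\varphi)\le C\log N,$$
where $C$ depends only on $\alpha$ and $\delta$. In particular, $\Pi\le C\log N$.

*Proof.* Since $\ell\le N$, we may assume that $N$ is large. With the constant of Proposition 1, put $\kappa=c/(c+C\log N)\ge1/2$ and
$$\rho=\kappa\,\rho_1\mathbf 1\{\kappa S\le c\}.$$
Then $E\rho\ge1-C\log N/N$. Run the system of Lemma 2 with clock speed $\rho(\varphi+s\nu)$. Between dates we have $Y_k(s)\le\kappa(A_k\rho_1)(\varphi+s\nu)$, and the right side is at least $\beta_k/4\ge\varepsilon_k$. As $p_k\ge1$, it follows that
$$\Lambda(s):=\sum_kf_k(Y_k(s))\le\kappa S(\varphi+s\nu).$$

Thus the clock is stopped wherever $\Lambda>c$. The function $\Lambda$ starts below $c$, is absolutely continuous between dates, and has no upward jumps. Hence it never exceeds $c$.

Lemma 2 and Birkhoff's theorem for the measure-preserving flow $\varphi\mapsto\varphi+s\nu$ give $E\sigma\ge E\rho$. Ergodicity is not needed for this. Lemma 3 completes the proof. $\square$

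**Remark 1.** For identical users, including identical speeds, the price is bounded. Indeed, take equally spaced phases. Then $\sum_k\bar x_k(y_k^0)^{p_k}$ is $N$ times a Riemann sum of a monotone function, so it is at most $c+C$ for every $s$. For large $N$, Lemmas 2 and 3 with $\rho\equiv c/(c+C)$ give $\Pi\le C$.

## IV. Control for separated speeds

In this section $b_k=b$ and $\gamma_k=\gamma$ for all $k$, so the users differ only in speed. We fix $N$, $c$ and the initial state, and let
$$r=\min_{k<N}\,a_k/a_{k+1}\to\infty .$$
Let $Z$ have the common law of the $Z_k$. Put $m=EZ$ and $\chi=\operatorname{Var}(Z)/m^2$. For a vector of rates, let
$$Q_k=c-\sum_{j>k}x_j$$
be the capacity left to the $k$ fastest users.

**Lemma 6.** Consider a sequence of systems with $r\to\infty$, with feasible policies and with horizons $t$ such that $a_Nt\to\infty$. Suppose that the rates at a uniformly chosen time in $[0,t]$ converge in law to $X$. Then, for each $k$,
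$$(X_k,X_{k+1},\dots,X_N)\overset d=(\Theta_kZ,X_{k+1},\dots,X_N),$$
where $0\le\Theta_k\le Q_k$ and $Z$ is independent of $(\Theta_k,X_{k+1},\dots,X_N)$.

Suppose also that, for a constant $\tau_k$, the value of $x_k-\tau_kQ_k$ just before the cuts of user $k$ tends to zero uniformly, outside an initial interval of length $o(t)$. Then one can take $\Theta_k=\tau_kQ_k$.

*Proof.* Apply Lemma 1 to a Lipschitz function of $y_k$ and of the parameter $(y_j)_{j>k}$. The parameter has variation at most $2t\sum_{j>k}\nu_j+NL$, and $\nu_j$ is proportional to $a_j$. Both errors are therefore $o(t)$.

For each cut of user $k$, with peak $\theta$, place mass $\theta/(\nu_kt)$ at the value of $(x_k,\dots,x_N)$ just before the cut. Taking $g=1$ shows that the total mass tends to $1$, and that an initial interval of length $o(t)$ carries vanishing mass. Any subsequential limit of these measures serves as the law of $(\Theta_k,X_{k+1},\dots,X_N)$. $\square$

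### A. The optimal control

Define $n_0=0$ and, for $k\ge1$, positive numbers $n_k$ by
$$\frac{n_k^\alpha}{1-\alpha}=\sup_{0<z<m}\Big\{U(z)+n_{k-1}^\alpha\,EU(1-zZ/m)\Big\}.\tag{13}$$

**Theorem 2.** For users that differ only in speed,
$$\lim_{r\to\infty}\Pi=N\Big(1-(n_N/N)^{\alpha/(1-\alpha)}\Big)=\frac{\alpha\chi}2\log N+O(1),$$
where the bound on the last term depends only on $\alpha$, $b$ and $\gamma$. Together with Theorem 1, this shows that the supremum of $\Pi$ over all speeds is of exact order $\log N$.

*Proof.* Put $\bar U(x)=EU(xZ/m)$. This is a positive multiple of $U$, and $J^*(c)=N^\alpha\bar U(c)$. For the first equality we must show that $\sup_uJ(u)\to n_N^\alpha\bar U(c)$.

For any limit $X$ in Lemma 6, we claim that
$$E\sum_{j\le k}U(X_j)\le n_k^\alpha\,E\bar U(Q_k).\tag{14}$$
This follows by induction on $k$. Substitute $Q_{k-1}=Q_k-X_k$, condition on $\Theta_k$ and $Q_k$, and use homogeneity and (13) with $z=m\Theta_k/Q_k$. By concavity, the endpoints $z=0,m$ do not increase the supremum. The case $Q_k=0$ is trivial.

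Now take nearly optimal policies, and long horizons on which their average utilities are at least $J(u)-1/r$. Pass to a subsequence along which the laws converge. Since $U$ is upper semicontinuous and bounded above on $[0,c]$, (14) gives $\limsup\sup_uJ(u)\le n_N^\alpha\bar U(c)$.

Conversely, choose $\tau_k\in(0,1)$ such that $z=m\tau_k$ nearly attains (13). Cut user $k$ whenever $x_k\ge\tau_kQ_k$, dealing with slower users first. Then $Q_{k-1}\ge(1-\tau_k)Q_k$. So the policy is feasible, and the rates are bounded away from zero uniformly in the speeds. Since $Q_k$ has no downward jumps, all cuts after time $0$ occur at equality. Lemma 6 gives $\Theta_k=\tau_kQ_k$, so (14) is as close to an equality as we wish. This proves the first equality.

We turn to the asymptotics. If $\alpha>1$, (13) gives $n_k^\alpha\ge n_{k-1}^\alpha+1$. If $\alpha<1$, it gives
$$n_k^\alpha\ge n_{k-1}^\alpha+\sup_{0<z<m}(z^{1-\alpha}-n_{k-1}^\alpha z).$$
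In both cases $n_k\to\infty$.

Write $n=n_{k-1}$. The function $\Phi(z)=U(z)+n^\alpha U(1-z)$ has maximum $(n+1)^\alpha/(1-\alpha)$, attained at $z_0=1/(n+1)$. Since $U''\le-\alpha$ on $(0,1]$, the expression in (13) is at most $\Phi(z)-\frac{\alpha\chi}2n^\alpha z^2$. This bound decreases for $z\ge z_0$. For $z\le z_0$ it is at most
$$\Phi(z_0)-\frac\alpha2\Big[(n+1)^{\alpha+1}(z-z_0)^2+\chi n^\alpha z^2\Big].$$
The minimum of the bracket is $\chi n^{\alpha-2}(1+O(1/n))$. Taylor's theorem at $z=z_0$ gives the matching lower bound in (13). Hence
$$n_k=n_{k-1}+1-\frac{(1-\alpha)\chi}{2n_{k-1}}+O(n_{k-1}^{-2}).$$
This gives first $n_k\sim k$, then $n_k=k+O(\log k)$, and finally
$$n_k=k-\tfrac12(1-\alpha)\chi\log k+O(1).$$
The second equality follows. $\square$

For AIMD with $b=1/2$, the variable $Z$ is uniform on $[1/2,1]$, so $m=3/4$ and $\chi=1/27$.

### B. The index policy

With common $b$ and $\gamma$, the index of [1] is the same decreasing function of the rate for every user. The index policy $u_{ind}$ therefore cuts a user with the largest rate whenever the link is full.

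**Theorem 3.** For users that differ only in speed, the limit law in Lemma 6 under the index policy is given by the stick-breaking rule
$$Q_N=c,\qquad X_k=Z_kQ_k/k,\qquad Q_{k-1}=Q_k-X_k,\tag{15}$$
where the $Z_k$ are independent copies of $Z$. Moreover,
$$\lim_{N\to\infty}\lim_{r\to\infty}\frac{\ell(u_{ind})}N=1-m\big(m+\alpha(1-m)\big)^{1/(\alpha-1)}>0 .$$

*Proof.* Put $\Delta_k=x_k-Q_k/k$. Just before a cut of user $k$, the link is full and $x_k$ is largest, so $\Delta_k\ge0$.

We show by induction that $\Delta_k\le O(1/r)$ after a time $O(1/a_N)$. Here the constants may depend on $N$, $c$ and $\gamma$. Feasibility gives $\Delta_1\le0$. Suppose that $\Delta_{k-1}\le\epsilon$ from some time on, where $\epsilon\ge0$. Just before a later cut of user $k-1$,
$$x_k\le x_{k-1}\le\frac{Q_k-x_k}{k-1}+\epsilon,$$
so $\Delta_k\le\epsilon$. Such cuts are at most $O(1/a_{k-1})$ apart, since otherwise $x_{k-1}$ would exceed $c$. The function $\Delta_k$ has no upward jumps and grows at rate $O(a_k)$. Hence $\Delta_k\le\epsilon+O(1/r)$ from the first such cut onwards, which completes the induction.

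Lemma 6 now gives $\Theta_k=Q_k/k$, which is (15).

The rates never fall below $\min(x_k(0),bc/N)$, so $J(u_{ind})\to\sum_kEU(X_k)$. By independence,
$$EQ_k^{1-\alpha}=c^{1-\alpha}\prod_{j=k+1}^NE(1-Z/j)^{1-\alpha}=c^{1-\alpha}(k/N)^{m(1-\alpha)}e^{O(1/k)},$$
uniformly in $N$. Therefore, as $N\to\infty$,
$$\frac{\sum_kEU(X_k)}{J^*(c)}\to\int_0^1(mz^{m-1})^{1-\alpha}dz=\frac{m^{1-\alpha}}{m+\alpha(1-m)}.$$
The formula follows from $J/J^*=(1-\ell/N)^{1-\alpha}$. The limit is positive by the strict Jensen inequality, since $mz^{m-1}$ is nonconstant and has integral $1$. $\square$

The same calculation gives $EX_k=m\frac cN(N/k)^{1-m}e^{O(1/k)}$. So the index policy favors fast users according to a power law, although the index does not involve the speeds.

**Remark 2.** The bound on $\Pi$ in Theorem 1, and Theorems 2 and 3, also hold if the lower limit in $J$ is taken user by user. That convention can only decrease $J$. For the explicit policies of this section, Lemma 6 identifies the limit for each user along all long horizons, so nothing changes.

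For Theorem 1, take the cuts of $u_\varphi$ on $[0,t]$. Append a fixed number of cuts per user, enough to bring any feasible state below the initial one, and repeat with period $t$. This policy is feasible by monotonicity. Its trajectory converges to a periodic one, so all time averages converge. Within a period, the deficit of $y_k$ relative to $u_\varphi$ is multiplied by $\beta_k$ at each cut. For $\alpha>1$ the rates stay bounded away from zero, uniformly in large $t$. The utility lost per period is therefore bounded, and it remains to let $t\to\infty$.

## V. Conclusion and future research

Under Assumption 1, the hard constraint costs a bounded number of fair shares for identical users, and of order $\log N$ shares for the worst choice of speeds. Calendar policies achieve the logarithmic bound for all speeds, while the index policy can lose a fixed fraction of the link.

Three questions remain. We do not know whether the constant $\alpha\chi/2$ of Theorem 2 is the largest possible over all speeds. Our lower bound lets the speed ratios grow before $N$ does, so it does not tell how the price depends on a given range of speeds. Finally, the MIMD case $\gamma_k=1$ is not covered. There a cut does not erase a user's memory of its initial state, and a different method seems to be needed.
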